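# On the Learnability of Reward Regularity in Combinatorial Multi-Armed Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular and fair learning in combinatorial bandits asks for a large total reward, a minimum reward rate for every arm, and a small Time-Since-Last-Reward (TSLR). The first two goals involve only the mean rewards. The third also involves the dependence among the arms within a round, and we ask how much of the best possible regularity can be learned when this dependence is unknown. The answer has a sharp threshold at a factor of two. For any joint law of $N$ arms, polynomially many rounds suffice to reach twice the optimal TSLR, with zero fairness violation and arbitrarily small regret per round. Every constant factor strictly between one and two takes $e^{\Theta(N)}$ rounds in the worst case. In terms of the family $\mathcal S$ of feasible actions, it takes at least $|\mathcal S|^{1-o(1)}$ rounds and at most $|\mathcal S|$ times a polynomial. The exponential lower bound holds even if the means are known and any $\Omega(N)$ arms are mutually independent. For low-regret learners, a stretched-exponential bound holds under pairwise interference. For independent arms the threshold disappears.

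**Keywords:** Combinatorial multi-armed bandit, fairness, reward regularity, age of information, sample complexity.

## I. Introduction

In a combinatorial multi-armed bandit (CMAB), a learner pulls a feasible set of arms in each round and observes their rewards. Wu and Li [1] study this model with three goals drawn from wireless scheduling: small regret, a guaranteed reward rate for each arm, and regularly spaced rewards. They measure the last goal by the running average of the TSLR counters.

Their model prescribes the law of each arm and leaves the joint law open, and their algorithm estimates one mean per arm. Wireless links often fail together, because they share blockages and interferers. For regret and fairness this is irrelevant, since the achievable reward rates are determined by the means.

For regularity it matters. As an illustration, suppose that the feasible actions are many large disjoint groups of unreliable arms. If the arms of a group succeed together, a scheduler can repeat a group until it succeeds and then move on, and the rewards become nearly periodic. If the arms are independent, each pull rewards a small random part of the group, and there is no useful moment to move on. The means are the same in both cases.

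In this example the dependence is easy to detect. We ask whether useful dependence is always easy to detect, or more precisely, *how many rounds it takes to learn a schedule whose regularity is within a given factor of the optimum*. Our contributions are as follows.

- We give an algorithm with zero fairness violation and small regret per round. It reaches twice the optimal regularity in polynomially many rounds, and nearly optimal regularity in $|\mathcal S|$ times as many. For independent arms it reaches nearly optimal regularity in polynomially many rounds (cf. Proposition 1).
- Our main result is that beating the factor two by any constant can require $e^{\Omega(N)}$ rounds, and can require $|\mathcal S|^{1-o(1)}$ rounds (cf. Proposition 2). Below two, the combinatorial structure therefore saves almost nothing in the worst case over studying each action separately.
- We show that the threshold persists when the actions are the independent sets of a conflict graph, provided that the learner must also have low regret (cf. Proposition 3).

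*Note on Notation:* Vectors are bold, vector inequalities are componentwise, and sets of arms are identified with their indicator vectors. Logarithms are natural. A law is $w$-wise independent if any $w$ of its coordinates are mutually independent.

## II. Related Work

### A. Fairness and Regularity in Bandits

Virtual queues were combined with upper confidence bounds (UCB) in [2], and zero cumulative violation was obtained in [3]. Age counters were combined with UCB in [4], and all three ingredients in [1]. Steiger and Li [5] replace queue lengths by head-of-line ages and allow a network state shared by all links. The regularity bounds in [1], [4], [5] grow with the weight given to the UCB term. They do not compare the learner with the most regular fair policy.

For known statistics, Talak, Karaman and Modiano [6] prove that i.i.d. scheduling is within a factor two of the optimal average age under general interference. See [7] for throughput constraints, and [8] for a comparison of memoryless and deterministic schedules on general set systems. Our Lemma 1 is the argument of [6] applied to our benchmark. What is new here is that this factor is the exact limit of learning in polynomially many rounds.

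### B. Dependent Arms

Covariances affect regret bounds for semi-bandits [9], and known correlations can reduce age regret in channel selection [10]. The closest lower bound is that of Simchowitz, Jamieson and Recht [11], whose objective is the expected maximum reward in a $k$-set. They hide one dependent set among independent ones, and we borrow this idea.

Their objective is nonlinear within a round, and their optimality gap is exponentially small in $k$. In our problem, the expected reward and the expected next TSLR of a given action depend only on the means. Dependence can be exploited only by reacting to feedback over many rounds, yet the gap is a constant factor.

## III. System Model

There are $N$ arms and a known family $\mathcal S$ of subsets of arms, called actions. The reward vectors $\mathbf X(t)\in\{0,1\}^N$, $t\ge0$, are i.i.d. with an unknown law $P$ and means $\mu_n$. The coordinates of $\mathbf X(t)$ may be dependent. In round $t$ a policy pulls $\mathbf S(t)\in\mathcal S$ and then observes the rewards of the pulled arms.

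As in [1], the TSLR starts from $Z_n(0)=0$. It satisfies $Z_n(t+1)=1$ if $S_n(t)X_n(t)=1$, and $Z_n(t+1)=Z_n(t)+1$ otherwise.

The expected reward rates of any policy lie in
$$\mathcal R=\{(\mu_nx_n)_{n=1}^N:\mathbf x\in\operatorname{conv}\mathcal S\}.$$
An *instance* consists of $\mathcal S$, required rates $\boldsymbol\lambda$, and a slack $0<\delta\le\min_n\lambda_n$. A law $P$ is *compatible* with it if some $\mathbf r^\delta\in\mathcal R$ has $r^\delta_n\ge\lambda_n+\delta$ for all $n$. In particular, $\mu_n\ge\delta$.

Let $v^*=\max\{\|\mathbf r\|_1:\mathbf r\in\mathcal R,\ \mathbf r\ge\boldsymbol\lambda\}$ and $R_n(T)=\sum_{t<T}S_n(t)X_n(t)$. The three performance measures are
$$\mathrm{Reg}(T)=Tv^*-\sum_n\mathbb ER_n(T),\qquad \mathrm{Vio}(T)=\sum_n\big(\lambda_nT-\mathbb ER_n(T)\big)^+,$$
$$\mathrm{Age}(T)=\frac1T\sum_{t<T}\sum_n\mathbb EZ_n(t).$$
This regret is at least that of [1], whose benchmark tightens the constraints by $\delta$.

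Call a policy *admissible* if $\mathrm{Vio}(T)=o(T)$ and $\mathrm{Reg}(T)\le o(T)$. It may depend on $P$. The *optimal regularity* is
$$A^*=A^*(P)=\inf_{\text{admissible policies}}\ \limsup_{T\to\infty}\mathrm{Age}(T).$$
A *learner* is a possibly randomized policy that knows the instance and the horizon $T$, but not $P$. We count rounds and place no limit on computation.

## IV. Algorithm Design and Analysis

We first record what the means alone say about $A^*$. Define
$$B=\min\Big\{\sum_n 1/r_n:\ \mathbf r\in\mathcal R,\ \mathbf r\ge\boldsymbol\lambda,\ \|\mathbf r\|_1=v^*\Big\}.$$

**Lemma 1** (cf. [6]). *Every compatible law satisfies $(B+N)/2\le A^*\le B\le N/\delta$.*

*Proof.* Drawing actions i.i.d. with reward rates $\mathbf r$ gives $\mathbb EZ_n(t)\le1/r_n$. Together with $\lambda_n\ge\delta$, this proves the upper bounds.

For the lower bound, the sequence $Z_n(1),\dots,Z_n(T)$ splits into at most $R_n(T)+1$ runs of the form $1,2,3,\dots$. The Cauchy–Schwarz and Jensen inequalities give
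$$\sum_{t=1}^T\mathbb EZ_n(t)\ge\frac{T^2}{2(\mathbb ER_n(T)+1)}+\frac T2.$$
For an admissible policy, every limit point of $(\mathbb ER_n(T)/T)_n$ is feasible in the definition of $B$. The claim follows. ∎

Our algorithm works in frames of $H$ rounds. A *frame policy* $\pi$ is a policy for one frame. Its local counters $\hat Z_n(h)$ follow the TSLR dynamics from $\hat Z_n(0)=0$. Let $\mathbf r(\pi)$ be its expected reward vector per round, and let $c(\pi)=H^{-1}\sum_{h=1}^H\sum_n\mathbb E\hat Z_n(h)$. Given virtual queues $\mathbf Q$, the weight of $\pi$ is
$$\Phi_{\mathbf Q}(\pi)=\sum_n(Q_n+\beta)r_n(\pi)-\alpha c(\pi).$$
This combines the same three ingredients as [1], in the frame-based form of drift-plus-penalty [12].

Fix an action $S^{(n)}\ni n$ for each arm. A *refresh* pulls $S^{(n)}$ until arm $n$ is rewarded, for $n=1,\dots,N$ in turn. A *probe* of an action pulls it once, records the feedback, and then performs a refresh. We use three planners.

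- The **mean planner** probes each $S^{(n)}$ $M$ times and lets $\hat\mu_n$ be the larger of $\delta$ and the sample mean. It maximizes $\sum_n[(Q_n+\beta)\hat\mu_nx_n-\alpha/(\hat\mu_nx_n)]$ over $\mathbf x\in\operatorname{conv}\mathcal S$ with all $x_n\ge\delta$. It returns an i.i.d. policy with marginals $\mathbf x$.
- The **joint planner** probes each action $M$ times. It treats the empirical feedback laws as true and maximizes $\Phi_{\mathbf Q}$ by dynamic programming on the local counters.
- The **product planner** probes each $S^{(n)}$ $M$ times and forms $M$ reward vectors, taking coordinate $n$ from the probes of $S^{(n)}$. It then proceeds as the joint planner, using these vectors as the samples for every action.

> **Algorithm 1: Plan and Refresh.** Set $\mathbf Q(0)=\mathbf 0$ and $F=\lceil T/(KH)\rceil$. In epochs $i=0,\dots,K-1$:
>
> 1. Run the planner with $\mathbf Q(i)$ and new probes, obtaining $\pi_i$.
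> 2. Play $F$ frames of $\pi_i$, each followed by a refresh. Let $y_n(i)$ be the average reward of arm $n$ over the $FH$ frame rounds.
> 3. Set $Q_n(i+1)=(Q_n(i)+\lambda_n+\epsilon-y_n(i))^+$.
>
> Stop after $T$ rounds.

**Proposition 1** [Achievable Regularity]. *There is a polynomial $T_1=T_1(N,1/\delta,1/\eta)$ such that the following holds for every instance and every $\eta\in(0,1]$, with parameters depending only on $N,\delta,\eta$. For every compatible law, Algorithm 1 achieves:*

1. *$\mathrm{Age}(T)\le2A^*$ with the mean planner, if $T\ge T_1$;*
2. *$\mathrm{Age}(T)\le A^*+\eta$ with the joint planner, if $T\ge|\mathcal S|\,T_1$;*
3. *$\mathrm{Age}(T)\le A^*+\eta$ with the product planner, if $T\ge T_1$ and the arms are independent.*

*In each case, $\mathrm{Vio}(T)=0$ and $\mathrm{Reg}(T)\le\eta T$.*

*Proof:* Each planner nearly matches the weight of a comparison policy that is fair with slack $\epsilon$. A quadratic drift argument turns this into the three guarantees on frame rounds. The refreshes limit the TSLR carried from one frame to the next. The details are in Appendix A. ∎

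Our main result shows that the factor $2$ in part 1 cannot be lowered, and that the exponent of $|\mathcal S|$ in part 2 cannot be lowered either.

**Proposition 2** [Barrier at Two]. *For every $\eta\in(0,1)$ there is $c>0$ such that, for infinitely many $N$, there are an instance with $\delta\ge1/N$ and a finite set of compatible laws with identical means that have the following property. For every horizon $N\le T\le T_0$ and every learner, one of these laws gives*
$$\mathrm{Age}(T)\ge(2-\eta)A^*.$$
*Either of the following can be arranged:*

*(a) $T_0=e^{cN}$, and all the laws are $\lceil cN\rceil$-wise independent;*

*(b) $T_0=|\mathcal S|^{1-\eta}$, where $|\mathcal S|\ge\exp(N^c)$.*

*Proof:* We hide a partition of the arms into groups. Within a group, the reward pattern comes from a small code with a high order of independence. The sets of arms that keep failing then take few values, so $\mathcal S$ can include actions that retry them while remaining a small family. A policy that knows the partition pipelines these retries and makes the rewards nearly periodic.

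With independent rewards, a family this small is useless for retrying, and no policy does substantially better than i.i.d. scheduling. Finally, the feedback is exactly that of independent arms until the learner pulls an action built for the hidden partition. The details are in Appendices B and C. ∎

**Remark 1.** Proposition 2 requires neither fairness nor low regret from the learner. It therefore applies to every tuning of the algorithms in [1], [4], [5], and to unconstrained age minimization.

**Remark 2.** By Lemma 1, two compatible laws with equal means have optimal regularities within a factor two of each other. This is tight, because Lemmas 2 and 3 give laws with equal means whose ratio tends to two.

The families in Proposition 2 are not described by pairwise conflicts. The regret requirement lets us transfer the barrier to that standard interference model.

**Proposition 3** [Pairwise Interference]. *For every $\eta\in(0,1)$ there is $c>0$ such that, for infinitely many $N$, there are an instance and a finite set of compatible laws with identical means for which the following hold. The actions are the independent sets of a graph on the arms, and $\delta\ge1/N$. For every horizon $N\le T\le\exp(N^c)$ and every learner, one of the laws gives*
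$$\mathrm{Reg}(T)>T\quad\text{or}\quad\mathrm{Age}(T)\ge(2-\eta)A^*.$$

*Proof:* We add reliable arms that encode a circuit generating the hard family, so that leaving this family causes regret. The learner may still leave it occasionally to gather information. A list-decoding bound shows that each such round tests only a few hidden partitions. The details are in Appendix D. ∎

Table I summarizes the results. Here "poly" means polynomial in $N$, $1/\delta$ and $1/\eta$.

| Regularity target | Independent arms | Arbitrary dependence |
|---|---|---|
| $2A^*$ | poly | poly |
| $\rho A^*$ for fixed $1<\rho<2$ | poly | between $\lvert\mathcal S\rvert^{1-o(1)}$ and $\lvert\mathcal S\rvert\cdot$poly; exponential in $N$ |

*Table I: Worst-case number of rounds, with zero violation and regret at most $\eta T$.*

## V. Conclusion and Future Work

The mean rewards determine the optimal regularity up to a factor two, and in the worst case no learner improves on this factor in subexponentially many rounds.

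Several questions remain. Our hard families are specially constructed, and we do not know the threshold for matroids or matchings. We have not optimized the polynomial $T_1$, so Proposition 1 gives sublinear regret but not regret of order $\sqrt T$. The joint and product planners also use exponential computation.

## Appendix A: Proof of Proposition 1

We use a standard consequence of Hoeffding's lemma [13], here and in Appendix B. Suppose each of $\zeta_1,\dots,\zeta_\ell$ is a centered sum of independent bounded variables whose squared range lengths add up to at most $\sigma$. Then
$$\mathbb E\max_j\zeta_j\le\sqrt{(\sigma/2)\log\ell}.\tag{1}$$

Put $D=N/\delta$ and $\xi=\eta/6$, and choose
$$\alpha=\frac{2N}\xi,\quad\beta=\frac{\alpha D}\xi,\quad\epsilon=\frac{\xi^2}{D^2},\quad K=\Big\lceil\frac{16\beta N}{\epsilon^2}\Big\rceil,\quad H=\Big\lceil\frac{40ND^3}{\xi\epsilon}\Big\rceil.$$
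Let $A^\circ=B$ for the mean planner and $A^\circ=A^*$ otherwise. Then $A^\circ\le D$. Also $Q_n(i)\le K$ throughout.

**Step 1: the planners.** We claim that a polynomial $M$ ensures, conditionally on the history before epoch $i$ and with $\mathbf Q=\mathbf Q(i)$,
$$\mathbb E\,\Phi_{\mathbf Q}(\pi_i)\ge\Phi^\circ-1,\qquad\Phi^\circ:=\sum_nQ_n(\lambda_n+\epsilon)+\beta v^*-\alpha(A^\circ+2\xi).\tag{2}$$
Put $\tau=\epsilon/\delta$, so that $\tau D\le\xi$ and $\beta N\tau=\alpha\xi$.

*Mean planner.* Let $\Psi(\mathbf x)$ be its objective with the true means. The i.i.d. policy with marginals $\mathbf x$ has weight at least $\Psi(\mathbf x)$.

Let $\mathbf r^\circ$ attain $B$, and put $\mathbf r'=(1-\tau)\mathbf r^\circ+\tau\mathbf r^\delta$. Then $r'_n\ge\lambda_n+\epsilon$ and $\|\mathbf r'\|_1\ge v^*-N\tau$. By convexity, $\sum_n1/r'_n\le B+\tau D$. Hence $x'_n=r'_n/\mu_n$ is feasible for the planner, and $\Psi(\mathbf x')\ge\Phi^\circ$.

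On the feasible set, the empirical objective differs from $\Psi$ by at most $(K+\beta+\alpha\delta^{-3})\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1$. Since $\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_1\le N/\sqrt M$, (2) follows.

*Joint and product planners.* We first find a frame policy $\pi^\circ$ with $\mathbf r(\pi^\circ)\ge\boldsymbol\lambda$, $\|\mathbf r(\pi^\circ)\|_1=v^*$ and $c(\pi^\circ)\le A^*$. Take an admissible policy, simulate it privately for a uniformly random number of frames in $\{0,\dots,j-1\}$, and then follow it for one real frame. The local counters are at most the counters of the simulated policy. The achievable pairs $(\mathbf r,c)$ form a compact set, namely the convex hull of the pairs of finitely many deterministic frame policies. Letting $j\to\infty$, and then approaching the infimum $A^*$, gives $\pi^\circ$.

Now use $\pi^\circ$ with probability $1-\tau$, and the i.i.d. policy with rates $\mathbf r^\delta$ otherwise. The calculation above shows that this mixture has weight at least $\Phi^\circ$.

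It remains to bound the planning error, by the usual argument for sampled models [14]. Maximizing $H\Phi_{\mathbf Q}$ is an $H$-step Markov decision problem on the local counters, with one-step payoffs bounded in absolute value by $U=N(K+\beta+\alpha H)$. Let $V_h(\mathbf z)$ and $G_h(\mathbf z,S)$ be its true optimal values and action values.

Let $\Delta$ be the maximum, over $(h,\mathbf z,S)$, of the absolute difference between $G_h(\mathbf z,S)$ and the sample mean of the one-step payoff plus $V_{h+1}$ at the next state. The samples for each action are i.i.d. with the correct law; for the product planner this uses independence of the arms. There are at most $H(2H+2)^N$ triples, so (1) gives
$$\mathbb E\Delta\le HU\sqrt{2\log\big(2H(2H+2)^N\big)/M}.$$
By backward induction, the empirical action values are within $(H-h)\Delta$ of $G_h$. Each chosen action thus loses at most $2H\Delta$ in true action value. Summing over $H$ steps and dividing by $H$ gives $\Phi_{\mathbf Q}(\pi_i)\ge\max_\pi\Phi_{\mathbf Q}(\pi)-2H\Delta$. This proves (2).

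**Step 2: the drift.** The queue update gives
$$\tfrac12\|\mathbf Q(i+1)\|_2^2-\tfrac12\|\mathbf Q(i)\|_2^2\le\sum_nQ_n(i)(\lambda_n+\epsilon-y_n(i))+N/2.$$
Given $\mathbf Q(i)$ and $\pi_i$, the mean of $\mathbf y(i)$ is $\mathbf r(\pi_i)$. Let $\bar{\mathbf r}$ and $\bar c$ be the averages of $\mathbb E\mathbf r(\pi_i)$ and $\mathbb Ec(\pi_i)$ over the epochs. Using (2) and $1+N/2\le\alpha\xi$, and telescoping,
$$\frac{\mathbb E\|\mathbf Q(K)\|_2^2}{2K}+\alpha\bar c+\beta(v^*-\|\bar{\mathbf r}\|_1)\le\alpha(A^\circ+3\xi)\le2\xi\beta.\tag{3}$$

Since $\|\bar{\mathbf r}\|_1\le N$, we get $\mathbb E\|\mathbf Q(K)\|_2^2\le4K\beta N$, and so $\mathbb EQ_n(K)\le K\epsilon/2$. Also $Q_n(K)\ge\sum_i(\lambda_n+\epsilon-y_n(i))$, whence $\bar r_n\ge\lambda_n+\epsilon/2$. As $\bar{\mathbf r}\in\mathcal R$, it follows that $\|\bar{\mathbf r}\|_1\le v^*$. All three terms on the left of (3) are therefore nonnegative, and
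$$\bar r_n\ge\lambda_n+\epsilon/2,\qquad v^*-\|\bar{\mathbf r}\|_1\le2\xi,\qquad\bar c\le A^\circ+3\xi.\tag{4}$$

**Step 3: probes and refreshes.** For the analysis, let all $K$ epochs finish, even after round $T$. Treat the pull in a probe as a frame of length one, and call a frame together with its refresh a *block*. Put $\kappa=|\mathcal S|$ for the joint planner and $\kappa=N$ otherwise. The number of blocks is
$$n_b\le T/H+K+KM\kappa.$$
The length $W$ of a refresh is a sum of $N$ geometric variables with success probabilities at least $\delta$. Hence $\mathbb EW\le D$ and $\mathbb EW^2\le2D^2$. After the refresh, every TSLR is at most $W$.

Fix a block and an arm $n$. Let $W$ and $W'$ be the lengths of this refresh and the preceding one, with $W'=0$ initially. Let $C_n$ be the sum of the arm's local counter over the frame. Let $a$ be the number of frame rounds before its first reward, and let $a'$ be its final local counter. Both $a$ and $a'$ are at most $\sqrt{2C_n}$. With $\gamma=\xi/D\le1/2$, the sum of $Z_n(t+1)$ over the block is at most
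$$C_n+W'a+W(W'+a'+W)\le(1+\gamma)C_n+(W+W')^2/\gamma.$$
Sum this over arms and blocks. Using $KFH\le T+KH$ and $(1+\gamma)\bar c\le A^\circ+5\xi\le2D$, we get
$$T\,\mathrm{Age}(T)\le T(A^\circ+5\xi)+\Xi,\qquad\Xi:=2DKH+10ND^3n_b/\xi.$$

The expected number of rounds played after the first $T$ is at most $KH+(1+D)n_b\le\Xi$. Therefore $\mathbb ER_n(T)\ge T\bar r_n-\Xi$.

By the choice of $H$, we have $\Xi\le\epsilon T/2$ once $T$ exceeds $\kappa$ times a fixed polynomial in $N,1/\delta,1/\eta$. Then (4) gives $\mathrm{Vio}(T)=0$, $\mathrm{Reg}(T)\le\eta T$ and $\mathrm{Age}(T)\le A^\circ+\eta$. For the mean planner, $B+\eta\le2A^*$ by Lemma 1. ∎

## Appendix B: The Pipeline Construction

The notation of Appendix A is no longer used. Fix a power of two $q\ge8$ and integers $m\ge q^3$, $g\ge q^7$ and $q^2\le w<g$. Put
$$\mu=1/q,\qquad J=q^2,\qquad s=(q+1)g,\qquad L=qm,\qquad N_0=mg.$$
Let $\Theta$ be a collection of partitions of $N_0$ arms. Each $\theta\in\Theta$ has groups $G_i^\theta$, $i\in\mathbb Z_m$, of size $g$. The arms in each group are numbered by *positions* $1,\dots,g$.

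**The laws.** We use the Gilbert–Varshamov construction. Let $\Lambda=q^d$ be the least power of $q$ exceeding $(eqg/w)^w$. Since $w\ge q^2$,
$$\Lambda\le q(eqg/w)^w\le g^w.\tag{5}$$
Choose $\mathbf h_1,\dots,\mathbf h_g\in\mathbb F_q^d$ greedily so that any $w$ of them are linearly independent. This is possible because each step excludes at most $\binom gwq^w<\Lambda$ vectors.

A *seed* $\boldsymbol\phi\in\mathbb F_q^d$ defines the *pattern* $(\mathbb 1\{\langle\mathbf h_x,\boldsymbol\phi\rangle=0\})_{x=1}^g$. For a uniform seed, the coordinates of the pattern are $w$-wise independent Bernoulli$(\mu)$ variables.

Under $P_\theta$, the groups of $\theta$ receive the patterns of independent uniform seeds. Under $P_0$, all arms are independent Bernoulli$(\mu)$. All these laws are $w$-wise independent.

**The actions.** For $0\le j<J$, a *stage-$j$ set* is either empty, or the common zero set of $j$ patterns whose size is at most the cap
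$$g\big((1-\mu)^j+1/J\big).$$
For $j=0$, the common zero set consists of all positions. The $J$ caps sum to at most $s$, and $s\le Jg$.

To form an action, choose $\theta$, an index $i$, and a stage-$j$ set for each $j$. Place the stage-$j$ set in the group $G^\theta_{i-j}$. Then add further arms from these $J$ groups, in order of stage and position, until exactly $s$ arms are chosen. The family $\mathcal S_0$ of all such actions has size at most $|\Theta|m\Lambda^{J^2}$. In each application we will check that
$$\log\big(|\Theta|\,m\,\Lambda^{J^2}\big)\le g/q^5.\tag{6}$$

**Lemma 2** [Known Partition]. *Under $P_\theta$, some policy using $\mathcal S_0$ gives each arm a long-run reward rate of at least $3/(4m)$ and a long-run mean TSLR of at most $m(1/2+4\mu)$.*

*If $C$ arbitrary rounds are inserted after every $m$ of its rounds, these bounds become $3/(4(m+C))$ and $m(1/2+4\mu)+2C$.*

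*Proof.* In round $t$ the policy starts a *visit* to $G_t^\theta$, which lasts $J$ rounds. At stage $j$ of the visit, it pulls the arms of the group whose reward was zero at all $j$ earlier stages. These arms were pulled at each earlier stage, so the policy knows this set. If the set exceeds its cap, the policy uses the empty set for the rest of the visit. It also uses the empty set for visits with negative starting times. The $J$ current visits, with padding, form an action of $\mathcal S_0$.

Fix an arm. Call a visit to its group *good* if no cap is exceeded and the arm has reward one in at least one of the $J$ patterns. A good visit rewards the arm, and different visits are good independently.

The size of the common zero set of $j$ patterns is a sum of $g$ pairwise independent indicators, each with mean $(1-\mu)^j$. By Chebyshev's inequality, a visit fails to be good with probability
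$$f\le(1-\mu)^J+J\cdot\frac{J^2}{4g}\le2\mu\le\frac14.$$

With inserted rounds, visits start every $m'=m+C$ rounds and finish within $J+C$ rounds. This proves the rate bound.

At a large time $t$, consider the last visit that started no later than $t-J-C$. It started at time $t-J-C-u$, where $u$ cycles through $0,\dots,m'-1$ as $t$ grows. Let $\nu$ count the consecutive visits that are not good, going backward from this one. Then $Z_n(t)\le J+C+u+m'\nu$, and $\mathbb E\nu\le f/(1-f)\le3\mu$. The long-run mean is at most
$$J+C+m'(1/2+3\mu)\le m(1/2+4\mu)+2C,$$
because $J\le\mu m$. ∎

For the lower bound we use a truncated cost, summed over the $N_0$ arms:
$$Y=\frac1T\sum_{t<T}\sum_n\min\{Z_n(t),L\}\in[0,N_0L].$$

**Lemma 3** [Independent Rewards]. *Assume (6) and $T\ge qL$. Consider any policy that pulls at most $Jg$ of the $N_0$ arms per round. Let $I$ count the rounds $t<T$ in which the set it pulls among these arms lies in no member of $\mathcal S_0$. Then, under $P_0$,*
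$$\mathbb E_0Y\ge(1-5\mu)N_0m-JgL^2\,\mathbb E_0I/T.$$

*Proof.* For $t\ge L$ and $0\le\ell<L$, let $N_\ell(t)$ count the arms that receive no reward in rounds $t-\ell,\dots,t-1$. Then
$$\sum_n\min\{Z_n(t),L\}=\sum_{\ell<L}N_\ell(t).$$

For a fixed sequence $\sigma\in\mathcal S_0^\ell$, let $N^\sigma$ be the count obtained by playing $\sigma$ in these rounds. It is a sum of $N_0$ independent indicators. The sequence pulls an arm $\ell s/N_0$ times on average, so Jensen's inequality gives
$$\mathbb E_0N^\sigma\ge N_0(1-\mu)^{\ell s/N_0}=N_0e^{-a\ell},\qquad\text{where}\quad\frac1m\le a\le\frac{q+1}{(q-1)m}.$$
By (1) and (6),
$$\mathbb E_0\min_\sigma N^\sigma\ge N_0e^{-a\ell}-\sqrt{N_0L\log|\mathcal S_0|/2}\ge N_0\big(e^{-a\ell}-q^{-2}\big).$$
Moreover, $\sum_{\ell<L}e^{-a\ell}\ge(1-e^{-q})/a\ge(1-3\mu)m$. The last display, summed over $\ell<L$, is therefore at least $(1-4\mu)N_0m$.

On every sample path, $N_\ell(t)$ is at least $\min_\sigma N^\sigma$ minus $Jg$ times the number of rounds in the window that are counted by $I$. Each round lies in at most $L^2$ windows. Summing over $L\le t<T$ and using $L/T\le\mu$ completes the proof. ∎

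Say that an action *exposes* $\theta$ if it contains more than $w$ arms of some group of $\theta$.

**Lemma 4** [Hidden Partition]. *Suppose that every available action exposes at most $\chi$ partitions, and that $T\le|\Theta|/(q^2\chi)$. Then for every learner there is a $\theta$ with*
$$\mathbb E_\theta Y\ge\mathbb E_0Y-\mu N_0m.$$

*Proof.* Let $\mathcal E_\theta$ be the event that an action exposing $\theta$ is pulled before time $T$. Since $\sum_\theta\Pr_0(\mathcal E_\theta)\le\chi T$, some $\theta$ has $\Pr_0(\mathcal E_\theta)\le q^{-2}$.

Under $P_\theta$, an action that does not expose $\theta$ returns independent Bernoulli$(\mu)$ rewards. Every history outside $\mathcal E_\theta$ therefore has the same probability under $P_\theta$ and $P_0$. Hence
$$\mathbb E_\theta Y\ge\mathbb E_0\big[Y\mathbb 1_{\mathcal E_\theta^c}\big]\ge\mathbb E_0Y-N_0L/q^2.\qquad∎$$

## Appendix C: Proof of Proposition 2

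Fix a power of two $q\ge34/\eta$. Take $N=N_0$, $\mathcal S=\mathcal S_0$ and $\lambda_n=\delta=1/(4m)$.

The rates in Lemma 2 show that every $P_\theta$ is compatible. So is $P_0$, which has the same means. All actions have expected reward $\mu s$, so the policy of Lemma 2 is admissible. Thus $A^*(P_\theta)\le(1/2+4\mu)N_0m$.

We will choose $\Theta$ so that groups from different partitions share at most $k$ arms, and we will set $w=Jk$. An action built from $\theta$ lies in $J$ groups of $\theta$, so it exposes no other partition. Lemmas 3 and 4 then apply with $I=0$ and $\chi=1$. Since $N\ge qL$, for every $N\le T\le|\Theta|/q^2$ they give a $\theta$ with
$$\frac{\mathrm{Age}(T)}{A^*(P_\theta)}\ge\frac{1-6\mu}{1/2+4\mu}\ge2-28\mu\ge2-\eta.$$
It remains to construct $\Theta$ and to check (6).

**Part (a).** Let $m$ be a large constant, let $g\to\infty$ through multiples of $m$, and put $k=2g/m$. Draw $\lfloor e^{g/m^2}/m\rfloor$ partitions independently and uniformly.

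The intersection of two groups from different partitions is hypergeometric with mean $g/m$. By Hoeffding's inequality for sampling without replacement [13], it exceeds $k$ with probability at most $e^{-2g/m^2}$. A union bound over at most $|\Theta|^2m^2/2$ pairs shows that a suitable $\Theta$ exists.

By (5), the left side of (6), divided by $g$, is at most
$$\frac1{m^2}+\frac{2J^3}m\log\frac{eqm}{2J}+o(1).$$
This is below $q^{-5}$ when $m$ is a large enough constant and $g$ is large. Both $\log(|\Theta|/q^2)$ and $w=2JN/m^2$ grow linearly in $N$, which proves (a).

**Part (b).** We use Reed–Solomon codes. Fix an integer $b\ge q^7$, let $g\to\infty$ through powers of $16$, and put
$$p=g^b,\qquad m=Jp,\qquad k=g^{1/4}.$$
Identify the positions with a set $E\subset\mathbb F_p$ of size $g$. The arms are the triples $(u,x,z)\in\mathbb Z_J\times E\times\mathbb F_p$. Let $\Theta$ consist of the $p^k$ polynomials over $\mathbb F_p$ that have degree at most $k$ and zero constant term. The groups of $\theta$ are
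$$\{(u,x,\theta(x)+a):x\in E\},\qquad(u,a)\in\mathbb Z_J\times\mathbb F_p.$$
Group number $i$ has $u=i\bmod J$, and its $a$ is the field element with binary code $\lfloor i/J\rfloor$.

Groups from different partitions share at most $k$ arms, because a nonzero polynomial of degree at most $k$ has at most $k$ roots. By (5), for large $g$,
$$|\mathcal S_0|\le|\Theta|m\Lambda^{J^2}\le Jp^{k+1}g^{J^3k}\le p^{(1+2\mu)k}.$$
The logarithm of the right side is $o(g)$, so (6) holds. Also, for large $g$,
$$|\Theta|/q^2\ge p^{(1-\mu)k}\ge|\mathcal S_0|^{1-3\mu}\ge|\mathcal S_0|^{1-\eta}.$$

Finally, each $\theta$ is exposed by an action that contains one of its groups, and these actions are distinct. Hence $|\mathcal S_0|\ge p^k\ge\exp(N^c)$ for some $c>0$, since $N=Jg^{b+1}$. ∎

## Appendix D: Proof of Proposition 3

Use $q$, the arms and the partitions of part (b) above, but take $w=g^{3/4}$. By (5), the left side of (6) is $O(g^{3/4}\log g)$, so (6) holds for large $g$.

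Call these $N_0$ arms *main arms*. A *cell* consists of the main arms with given $(u,x)$. Any $J$ consecutive groups have distinct values of $u$, so an action of $\mathcal S_0$ contains at most one arm in each of the $Jg$ cells.

**The circuit.** Let a bit string $y$ specify $\theta$, an index $i$, and for each stage $j$ a flag and $j$ seeds. The stage-$j$ set is the common zero set of the corresponding patterns. It is replaced by the empty set if the flag is off or the cap is exceeded. This defines a map $y\mapsto S(y)$ onto $\mathcal S_0$.

For each cell, we output a bit saying whether $S(y)$ meets the cell and, if it does, the binary code of the coordinate $z$ of that arm. The computation consists of finite-field arithmetic and counting. For large $g$, each of $J$, $d$ and $\log_2p$ is at most $g$. The outputs are therefore computed by a circuit of fan-in two with $\Gamma\le g^{c_0}$ gates, where $c_0$ is an absolute constant and input bits count as gates. Choose $b>c_0$.

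**The graph.** We use a consistency graph in the manner of [15]. A *label* of a gate is an assignment of values to the gate and its predecessors that occurs for at least one input $y$. The total number of labels is $C\le4\Gamma=o(m)$.

For each label, add $2Jg$ *control arms* whose reward is always one, under every law. For large $g$, the total number of arms is $N\le2N_0$. The conflicts are as follows.

- Two main arms conflict if they lie in the same cell.
- Two control arms conflict if their labels give different values to some gate.
- The main arm $(u,x,z)$ conflicts with the control arms of every output label of its cell that declares the cell empty or disagrees with a bit of $z$.

An independent set uses at most one label of each gate, and at most $Jg$ main arms. Call it *complete* if it uses a label of every gate. The labels of a complete set form the evaluation of the circuit on some $y$, so its main arms lie in $S(y)$.

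Conversely, $S(y)$ together with all control arms of that evaluation is an independent set. We call it a *full action*. Its expected reward is
$$v=2Jg\Gamma+\mu s.$$
Complete sets have expected reward at most $v$, and incomplete sets have expected reward at most $v-Jg$.

**The benchmark.** Take $\lambda_n=\delta=1/(4m)$ for all arms. Under $P_\theta$, run the policy of Lemma 2 with full actions. After every $m$ rounds insert $C$ full actions, one containing each label.

For large $g$, every arm then has a reward rate of at least $1/(2m)$, and every round has expected reward $v$. Thus all the laws, including $P_0$, are compatible, $v^*=v$, and this policy is admissible. The control arms contribute at most $2JgC(m+C)=o(N_0m)$ to the total TSLR. By Lemma 2, for large $g$,
$$A^*(P_\theta)\le(1/2+5\mu)N_0m.\tag{7}$$

**Exposure.** An independent set contains at most $g$ main arms with a given first coordinate $u$. Suppose that $r=2g^{1/4}$ groups with this $u$, taken from distinct partitions, each meet the set in more than $w$ arms. Inclusion–exclusion would give
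$$g\ge rw-r^2k/2=2g-2g^{3/4},$$
which is false for $g>16$. Every independent set therefore exposes at most $\chi=2Jg^{1/4}$ partitions.

**The learner.** Let $N\le T\le|\Theta|/(q^2\chi)$. If $\mathrm{Reg}(T)>T$ under $P_0$, we are done. Otherwise $Jg\,\mathbb E_0I\le T$, because every round counted by $I$ uses an incomplete set. Since $L^2\le\mu N_0m$, Lemma 3 gives $\mathbb E_0Y\ge(1-6\mu)N_0m$.

The control arms carry no information, so Lemma 4 applies unchanged. It gives a $\theta$ under which $\mathrm{Age}(T)\ge(1-7\mu)N_0m$. By (7),
$$\frac{\mathrm{Age}(T)}{A^*(P_\theta)}\ge\frac{1-7\mu}{1/2+5\mu}\ge2-34\mu\ge2-\eta.$$
Finally, $|\Theta|/(q^2\chi)\ge\exp(N^c)$ for some $c>0$ and all large $g$. ∎
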